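# Efficiency after Defection: An Antichain Law for Commitments with Multiple Leaders

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-leader Stackelberg games of Castiglioni, Marchesi, and Gatti, leaders may abandon a joint commitment one after another. An agreement that is both stable and Pareto optimal after every sequence of defections need not exist. We ask how much efficiency can always be preserved, and we answer exactly, for utilities normalized so that each leader can guarantee herself at least zero. Assign a target share of efficiency to every coalition of remaining leaders. The targets are compatible with perfect stability in every game if and only if they sum to at most one on every *antichain* of coalitions. With $\ell$ leaders, the best guarantee after $d$ defections is thus $1/\binom{\ell}{d}$, and one agreement attains it for all $d<\ell$. The characterization extends to arbitrary proportional exit taxes. Finally, we require exactly efficient commitments and let leaders leave in equilibrium. A uniformly random speaking order then allows a $1/\ell$ share for the original leaders, which no speaking rule can improve, whereas a fixed order guarantees no positive share.

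## 1 Introduction

Commitment is a central theme of algorithmic game theory. In the basic Stackelberg model, one leader announces a mixed strategy and the followers respond to it [Conitzer and Sandholm, 2006; von Stengel and Zamir, 2010]. Conitzer and Korzhyk [2011] let the leader commit to a correlated strategy, sending private recommendations to the followers.

Castiglioni, Marchesi, and Gatti [2019; 2021] extend this model to several leaders, each of whom may opt out and become a follower. A correlation device specifies what is played after every sequence of defections. It is *perfectly stable* if no remaining leader ever wants to leave, and *perfectly efficient* if it is always Pareto optimal for those who remain. The authors give a three-player game where the two properties are incompatible. They then concentrate on devices that are efficient only when nobody has left.

Such devices may be very wasteful after a single defection. For instance, their polynomial-query construction of a perfectly stable agreement then reverts to a correlated equilibrium, so the remaining leaders make no use of their commitment power. This raises the question we study: *how much efficiency must the remaining leaders give up to keep everyone in?*

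The tension between participation and efficiency is well known for cartels [d'Aspremont et al., 1983], treaties [Barrett, 1994], and public goods [Dixit and Olson, 2000; Ray and Vohra, 2001; Furusawa and Konishi, 2011]. In particular, Finus and Maus [2008] observe that a less ambitious treaty can attract more members. These works analyze specific economic models, rather than guarantees over all finite games.

In cooperative games, population monotonic allocation schemes [Sprumont, 1990] also link the outcomes of nested coalitions. Immorlica et al. [2008] prove worst-case bounds for their cost-sharing counterpart. There, the constraint protects the members who stay. Ours concerns the member who leaves, and who may benefit from what the others do. We know of no earlier quantitative result on perfect efficiency in the multi-leader model.

### Original Contributions

We relax efficiency by assigning a *share* $w_C\in[0,1]$ to each coalition $C$ of remaining leaders. We relax stability by letting a defector $p$ keep only a fraction $\rho_p$ of her payoff. Our results concern *normalized* games, where each leader can guarantee herself a nonnegative payoff. Every finite game becomes normalized after adding constants to the utilities.

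First, we characterize the pairs $(\rho,w)$ attainable in every such game by one inequality per coalition and antichain (Theorem 1). Without taxes, the best share that can be promised to all coalitions is $1/\binom{\ell}{\lfloor \ell/2\rfloor}$. It remains exponentially small under any fixed tax rate below 100%. For $\ell\ge2$, exact efficiency can always be restored if and only if $\sum_p\rho_p\le 1$.

Then, we turn to computation. Without taxes, every universally attainable share vector is achieved by a device that ignores the order of defections (Theorem 2). The optimal guarantees for any fixed number of defections require only polynomially many calls to the stability oracle of Castiglioni et al.

Finally, we address their remark that a subset of the leaders may still agree, in a way that depends on the protocol. For perfectly efficient devices, a random speaking order allows an equilibrium with share $1/\ell$ (Theorem 3). This is the best possible, and a fixed order can be arbitrarily bad (Proposition 3).

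The appendices contain complete proofs.

## 2 Preliminaries

We recall the model of Castiglioni et al. [2019]. Their results are cited by the numbering of the extended version.

### 2.1 Finite Games and Correlated Distributions

A finite game $G$ has players $N$, strategy profiles $S=\prod_{p\in N}S_p$, and utilities $u_p$, extended linearly to $\Delta(S)$. For $P\subseteq N$, let $\mathcal X^{\mathrm{CE}}_P$ be the set of $x\in\Delta(S)$ satisfying

$$\sum_{s_{-p}}x(s_p,s_{-p})\big(u_p(s_p,s_{-p})-u_p(s'_p,s_{-p})\big)\ge0$$

for all $p\in P$ and $s_p,s'_p\in S_p$. The set $\mathcal X^{\mathrm{CE}}_N$ of *correlated equilibria* (CEs) is nonempty.

A *Stackelberg game* (SG) is a triple $(G,L,F)$ partitioning $N$ into leaders and followers. We write $\ell=|L|$. A coalition $C\subseteq L$ can commit to any distribution in

$$\mathcal Y_C=\mathcal X^{\mathrm{CE}}_{N\setminus C}.$$

These nonempty polytopes grow with $C$. We abbreviate $C\setminus\{p\}$ and $C\cup\{p\}$ to $C-p$ and $C+p$.

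### 2.2 Agreements and Their Properties

The *agreement stage* proceeds in rounds. In each round, the remaining leaders are publicly asked, in a fixed order, whether they stay. The first to opt out becomes a follower, and a new round begins. If all stay, the stage ends.

A *history* $\pi$ is an ordered list of distinct defectors. We write $C_\pi$ for the set of remaining leaders and $\pi p$ for $\pi$ followed by $p$. A *device* is a vector $\mathbf x=[x_\pi]$ with $x_\pi\in\mathcal Y_{C_\pi}$, where $x_\pi$ is played if the stage ends at $\pi$.

A device is *perfectly stable* if $u_p(x_\pi)\ge u_p(x_{\pi p})$ for all $\pi$ and $p\in C_\pi$. Such a device is *efficient at $\pi$* if $x_\pi$ is Pareto optimal for $C_\pi$ among the distributions that perfectly stable devices use at $\pi$. It is a *Stackelberg correlated equilibrium with perfect agreement* (SCE-PA) if it is efficient at the empty history $\varnothing$. It is an SCE-PA *with perfect efficiency* (SCE-PAPE) if it is efficient at every history.

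A *stability oracle* maximizes a given linear combination of utilities over $\mathcal Y_C$, subject to constraints $u_p(x)\ge u_p(y_p)$ for specified members $p\in C$ and distributions $y_p$.

### 2.3 Chains and Antichains

A family of sets is a *chain* if any two members are nested, and an *antichain* if no member contains another. We use two classical facts.

- **LYM inequality** [Lubell, 1966]. Every antichain $\mathcal A$ of subsets of $C$ satisfies $\sum_{T\in\mathcal A}1/\binom{|C|}{|T|}\le1$.
- **Dilworth's theorem** [Dilworth, 1950]. A finite partial order with no more than $n$ pairwise incomparable elements can be covered by $n$ chains.

## 3 Approximately Efficient Agreements

Multiplicative guarantees require an origin for the utilities.

**Definition 1.** An SG is *normalized* if $u_p(x)\ge0$ for every $p\in L$ and $x\in\mathcal X^{\mathrm{CE}}_{\{p\}}$.

Games with nonnegative utilities are normalized. So is any game after subtracting from each $u_p$ its minimum over $\mathcal X^{\mathrm{CE}}_{\{p\}}$, which is $p$'s maxmin value. This value is zero for every leader in all our negative examples. Hence our bounds are tight under either convention.

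**Definition 2.** Let $\omega\in[0,1]$. A distribution $x\in\mathcal Y_C$ is *$\omega$-efficient for $C$* if there is no $y\in\mathcal Y_C$ with $\omega\,u_p(y)\ge u_p(x)$ for all $p\in C$ and at least one inequality strict.

**Definition 3.** Let $\rho\in[0,1]^L$, and let $w$ assign a share $w_C\in[0,1]$ to each nonempty $C\subseteq L$. A device is a *$(\rho,w)$-SCE* if, whenever $C_\pi\neq\varnothing$:

- $u_p(x_\pi)\ge\rho_p\,u_p(x_{\pi p})$ for all $p\in C_\pi$;
- $x_\pi$ is $w_{C_\pi}$-efficient for $C_\pi$.

Thus $1-\rho_p$ is an exit tax, and $\rho=\mathbf 1$ means perfect stability. Definition 2 compares $x$ with all of $\mathcal Y_C$, but it agrees with the original notion when $\omega=1$.

**Proposition 1.** *In a normalized SG, a perfectly stable device is efficient at $\pi$ if and only if $x_\pi$ is $1$-efficient for $C_\pi$. In particular, the $(\mathbf 1,\mathbf 1)$-SCEs are the SCE-PAPEs.*

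Most of our examples come from the following class.

**Definition 4.** A *project game* is specified by finitely many projects $j$, each with a team $T_j\subseteq L$ and payoffs $b^j\in\mathbb R_{\ge0}^L$. They include a *null project*, with empty team and zero payoffs. A single follower chooses a project, and each leader chooses whether to cheat. If $j$ is chosen, leader $p$ gets $b^j_p$, plus $1$ if she belongs to $T_j$ and cheats. The follower gets $\ell$ minus the number of cheaters in $T_j$.

These are polymatrix games on a star with nonnegative utilities. A project can be carried out exactly when its whole team is committed.

**Lemma 1.** *In a project game, every $x\in\mathcal Y_C$ selects only projects with $T_j\subseteq C$, and no member of the selected team cheats. Conversely, every lottery over such projects, with nobody cheating, belongs to $\mathcal Y_C$.*

**Example 1.** Take two leaders and $M>1$. Team $\{1\}$ has a project with payoffs $(1,M)$, and team $\{2\}$ has one with payoffs $(M,1)$. A leader who is left alone must run her project with probability at least her share. Thus leader 1 gets at least $Mw_{\{2\}}$ by leaving, and leader 2 gets at least $Mw_{\{1\}}$. Together they can receive at most $M+1$. Perfect stability therefore forces $w_{\{1\}}+w_{\{2\}}\le1+1/M$.

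## 4 On the Existence of $(\rho,w)$-SCEs

In Example 1, two incomparable coalitions compete for one unit of probability. Our main result says that competition among incomparable coalitions is the only obstruction.

**Theorem 1.** *Fix $L$, $\rho$, and $w$. Every normalized SG with leader set $L$ has a $(\rho,w)$-SCE if and only if*

$$\sum_{T\in\mathcal A}\;w_T\prod_{p\in C\setminus T}\rho_p\;\le\;1 \tag{1}$$

*for every $C\subseteq L$ and every antichain $\mathcal A$ of nonempty subsets of $C$. If (1) fails, some project game has no $(\rho,w)$-SCE.*

*Proof sketch.* For sufficiency, we process coalitions by increasing size. A coalition receives a commitment of its own only if its share of that commitment covers what each member could get by leaving. Otherwise, merely retaining its members already makes it efficient enough. A new commitment replaces those of all its subcoalitions, so the commitments in use always form an antichain. Condition (1) says that their probabilities fit. The leftover probability punishes the last defector.

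For necessity, each set in $\mathcal A$ gets a project that is worth much more to outsiders than to its team. We choose the outsiders' payoffs on different scales, so that no project can substitute for another. ∎

The theorem gives exact constants in the untaxed model.

**Corollary 1.1.** *Consider perfectly stable devices in normalized SGs with $\ell$ leaders.*

1. *There is always an SCE-PA that is $1/\binom{\ell}{d}$-efficient for the remaining leaders after any $d<\ell$ defections.*
2. *For no $d$ can a larger share be guaranteed, even if no efficiency is required after other numbers of defections. In particular, the best share common to all coalitions is $1/\binom{\ell}{\lfloor\ell/2\rfloor}$.*
3. *Exact efficiency can be guaranteed on a family of nonempty coalitions if and only if the family is a chain.*

It also gives the exact trade-off between taxes and efficiency.

**Corollary 1.2.** *In normalized SGs with $\rho_p=\rho$ for all $p$, the best share that can be guaranteed to all coalitions of size $k\ge1$ is*

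$$\omega_k=\Big(\max_{k\le j\le\ell}\tbinom jk\rho^{\,j-k}\Big)^{-1}.$$

*These shares are simultaneously attainable. The smallest of them is $1/\max_{0\le d<\ell}\binom{\ell}{d}\rho^d$, which lies between $(1+\rho)^{-\ell}$ and $(\ell+1)(1+\rho)^{-\ell}$. For arbitrary rates and $\ell\ge2$, a $(\rho,\mathbf 1)$-SCE always exists if and only if $\sum_{p\in L}\rho_p\le1$.*

Neither the follower nor asymmetry is needed for the binomial loss. It already occurs in threshold public-good games.

**Proposition 2.** *Let $2\le k<\ell$ and $1/\binom{\ell}{k}<\omega\le1$. There is a normalized symmetric SG with $\ell$ leaders, two actions, and no followers in which no perfectly stable device is $\omega$-efficient at all histories with $k$ remaining leaders.*

## 5 Computing Untaxed Agreements

The device of Theorem 1 remembers the last defector. This information is in general needed for optimal SCE-PAs [Castiglioni et al., 2019]. It is not needed for our guarantees when there are no taxes.

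**Theorem 2.** *For $\rho=\mathbf 1$, condition (1) holds if and only if some random ordering of $L$ has each nonempty $C$ as an initial segment with probability at least $w_C$. Given such a distribution over orderings and a normalized SG, $2^\ell$ oracle queries yield a $(\mathbf 1,w)$-SCE in which $x_\pi$ depends only on $C_\pi$.*

The device works as a secret seniority list. Each coalition is assigned a Pareto optimal commitment that improves on an average of those assigned to its immediate subcoalitions. After the agreement stage, the device draws an ordering. It plays the commitment of the longest initial segment that contains no defector. A uniformly random ordering gives the shares of Corollary 1.1.

Truncating the construction gives an efficient algorithm.

**Corollary 2.1.** *Let $0\le D<\ell$. In a normalized SG, $1+\sum_{d=0}^D\binom{\ell}{d}$ oracle queries yield an SCE-PA that is $1/\binom{\ell}{d}$-efficient for the remaining leaders after any $d\le D$ defections. For fixed $D$, this takes polynomial time whenever the oracle does.*

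Polynomial-time oracles exist, for example, for polymatrix games of bounded treewidth [Castiglioni et al., 2019, Theorem 8].

## 6 Agreements among Subsets of Leaders

We now keep exact efficiency and give up stability. Call a device *perfectly efficient* if every $x_\pi$ is $1$-efficient for $C_\pi$. In a subgame perfect equilibrium (SPE) of the agreement stage, some leaders may then leave. The final commitment is optimal for those who stay, and we ask how good it is for the group that started the negotiation.

A *speaking rule* publicly draws the order of the remaining leaders at the start of each round. Its distribution may depend on the game, the device, and the history. Given an SPE, let $o_\pi\in\mathcal Y_{C_\pi}$ be the expected distribution eventually played, evaluated just after $\pi$ and before the next order is drawn.

**Theorem 3.** *Suppose that each round uses an independent, uniformly random order. Every normalized SG has a perfectly efficient device and an SPE such that $o_\pi$ is $1/|C_\pi|$-efficient for $C_\pi$ whenever $C_\pi\ne\varnothing$.*

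*Proof sketch.* If some commitment matches every leader's payoff from leaving, the device offers a Pareto optimal one and all stay. Otherwise, those payoffs are jointly infeasible. Each leader still collects hers whenever she speaks first, which has probability $1/|C_\pi|$. ∎

The worst loss over all histories thus falls from exponential to linear, although the initial outcome need no longer be Pareto optimal. The bound is tight, and it fails for the fixed order.

**Proposition 3.** *In each of the following cases, there is a project game in which $o_\varnothing$ is not $\omega$-efficient for $L$, for any perfectly efficient device and any SPE, pure or mixed:*

1. *$\ell\ge2$ and $1/\ell<\omega\le1$, under every speaking rule;*
2. *$\ell=2$ and $0<\omega\le1$, when leader 1 always speaks first.*

## 7 Discussion

The non-existence of SCE-PAPEs is one instance of an exact law: in normalized games, perfect stability leaves one unit of efficiency to be divided along each antichain. Nested coalitions never conflict, while coalitions of equal size all do. Taxing exit removes the conflict in every game only when the retained fractions sum to at most one.

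Our guarantees are worst-case over games, and particular games may allow much more. Computing the best shares for a given game is left open. So is the best guarantee in Section 6 for devices that need not be perfectly efficient.

## References

- S. Barrett. Self-enforcing international environmental agreements. *Oxford Economic Papers*, 46, 1994.
- M. Castiglioni, A. Marchesi, and N. Gatti. Be a leader or become a follower: The strategy to commit to with multiple leaders. *IJCAI*, 2019. Extended version: arXiv:1905.13106.
- M. Castiglioni, A. Marchesi, and N. Gatti. Committing to correlated strategies with multiple leaders. *Artificial Intelligence*, 300, 2021.
- V. Conitzer and D. Korzhyk. Commitment to correlated strategies. *AAAI*, 2011.
- V. Conitzer and T. Sandholm. Computing the optimal strategy to commit to. *EC*, 2006.
- C. d'Aspremont, A. Jacquemin, J. Gabszewicz, and J. Weymark. On the stability of collusive price leadership. *Canadian Journal of Economics*, 16, 1983.
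- R. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51, 1950.
- A. Dixit and M. Olson. Does voluntary participation undermine the Coase theorem? *Journal of Public Economics*, 76, 2000.
- M. Finus and S. Maus. Modesty may pay! *Journal of Public Economic Theory*, 10, 2008.
- T. Furusawa and H. Konishi. Contributing or free-riding? Voluntary participation in a public good economy. *Theoretical Economics*, 6, 2011.
- S. Hart and A. Mas-Colell. Bargaining and value. *Econometrica*, 64, 1996.
- N. Immorlica, M. Mahdian, and V. Mirrokni. Limitations of cross-monotonic cost-sharing schemes. *ACM Transactions on Algorithms*, 4, 2008.
- D. Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1, 1966.
- D. Ray and R. Vohra. Coalitional power and public goods. *Journal of Political Economy*, 109, 2001.
- Y. Sprumont. Population monotonic allocation schemes for cooperative games with transferable utility. *Games and Economic Behavior*, 2, 1990.
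- B. von Stengel and S. Zamir. Leadership games with convex strategy sets. *Games and Economic Behavior*, 69, 2010.

## A Omitted Proofs for Section 3

We use the punishment recursion behind Theorem 7 of Castiglioni et al. [2019]. Set $\mathcal K_\varnothing=\mathcal Y_\varnothing$. For nonempty $C$ and $p\in C$, define

$$m_{p,C}=\min_{y\in\mathcal K_{C-p}}u_p(y),\qquad \mathcal K_C=\{y\in\mathcal Y_C:\ u_p(y)\ge m_{p,C}\ \text{ for all }p\in C\}.$$

**Lemma 2.** *In a normalized SG, each $\mathcal K_C$ is a nonempty polytope. If $T\subseteq C$, then $\mathcal K_T\subseteq\mathcal K_C$, and $0\le m_{p,C}\le m_{p,T}$ for all $p\in T$.*

*Proof.* We use induction on $|C|$. The set $\mathcal K_\varnothing$ consists of the CEs. Let $T\subsetneq C$, $y\in\mathcal K_T$, and $p\in C$.

If $p\notin T$, then $y\in\mathcal K_{C-p}$ by induction, so $u_p(y)\ge m_{p,C}$. If $p\in T$, then $\mathcal K_{T-p}\subseteq\mathcal K_{C-p}$, so $u_p(y)\ge m_{p,T}\ge m_{p,C}$. Hence $y\in\mathcal K_C$, and this polytope is nonempty. Finally, $m_{p,C}\ge0$ because $\mathcal K_{C-p}\subseteq\mathcal X^{\mathrm{CE}}_{\{p\}}$. ∎

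For each nonempty history $\pi$, fix $r_\pi\in\mathcal K_{C_\pi}$ minimizing the last defector's utility. Choose $r_\varnothing\in\mathcal K_L$ arbitrarily. Then

$$u_p(r_{\pi p})=m_{p,C_\pi}\qquad(p\in C_\pi). \tag{2}$$

**Proof of Proposition 1.** Clearly, $1$-efficiency implies efficiency at $\pi$.

For the converse, let $\mathbf x$ be perfectly stable. Induction on $|C_\sigma|$ gives $x_\sigma\in\mathcal K_{C_\sigma}$ for every history $\sigma$, since $u_p(x_\sigma)\ge u_p(x_{\sigma p})\ge m_{p,C_\sigma}$.

Suppose that $y\in\mathcal Y_{C_\pi}$ Pareto dominates $x_\pi$ for $C_\pi$. Then $y\in\mathcal K_{C_\pi}$. Set $x'_\sigma=y$ for every prefix $\sigma$ of $\pi$, including $\varnothing$ and $\pi$, and set $x'_\sigma=r_\sigma$ otherwise. By Lemma 2, $x'_\sigma\in\mathcal K_{C_\sigma}$ for all $\sigma$.

If $\sigma p$ is a prefix of $\pi$, the stability constraint for $(\sigma,p)$ holds with equality. Otherwise it follows from (2). Thus $\mathbf x'$ is perfectly stable, and $\mathbf x$ is not efficient at $\pi$. ∎

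**Proof of Lemma 1.** The follower can always get her maximum payoff $\ell$ by choosing the null project. Her incentive constraints therefore imply that, with probability one, no member of the selected team cheats.

Consider $p\in L\setminus C$. By cheating whenever she is told not to, she gains the probability that she belongs to the selected team. This probability must be zero.

Conversely, take a lottery as in the statement. The follower receives her maximum payoff, and leaders outside $C$ are indifferent between their actions. ∎

## B Omitted Proofs for Section 4

For nonempty $T\subseteq C$, write $a_{C,T}=w_T\prod_{p\in C\setminus T}\rho_p$.

**Proof of Theorem 1, sufficiency.** Assume (1) and fix a normalized SG.

*Construction.* Proceeding by increasing size, we declare some nonempty coalitions $C$ *active* and assign each of them a distribution $z^C\in\mathcal K_C$. Let $\mathcal A(C)$ denote the antichain of inclusion-maximal active subsets of $C$. It may be empty, and it equals $\{C\}$ if $C$ is active.

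Suppose that all proper subsets of $C$ have been processed. Define the *demand* of $p\in C$ as

$$\delta_{p,C}=m_{p,C}+\sum_{T\in\mathcal A(C-p)}a_{C,T}\big(u_p(z^T)-m_{p,C}\big). \tag{3}$$

Each $z^T$ in this sum belongs to $\mathcal K_T\subseteq\mathcal K_C$. Hence $\delta_{p,C}\ge m_{p,C}\ge0$.

Declare $C$ active if $w_C>0$ and some $y\in\mathcal Y_C$ satisfies

$$w_C\,u_p(y)\ge\delta_{p,C}\qquad\text{for all }p\in C. \tag{4}$$

In that case, let $z^C$ maximize $\sum_{p\in C}u_p$ among these $y$. It is Pareto optimal for $C$ in $\mathcal Y_C$, since any dominating distribution would also satisfy (4). It belongs to $\mathcal K_C$, since $u_p(z^C)\ge\delta_{p,C}/w_C\ge m_{p,C}$.

For a history $\pi$ with $C=C_\pi$, set

$$x_\pi=\sum_{T\in\mathcal A(C)}a_{C,T}\,z^T+\Big(1-\sum_{T\in\mathcal A(C)}a_{C,T}\Big)r_\pi .$$

By (1), this is a convex combination of elements of $\mathcal K_C$. So $\mathbf x$ is a device.

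*Stability.* Fix $\pi$ and $p\in C=C_\pi$. We prove that

$$\rho_p\,u_p(x_{\pi p})\le\delta_{p,C}\le u_p(x_\pi). \tag{5}$$

Write $m=m_{p,C}$. For active $T\subseteq C$, write $g(T)=u_p(z^T)-m\ge0$. By (2),

$$u_p(x_{\pi p})=m+\sum_{T\in\mathcal A(C-p)}a_{C-p,T}\,g(T).$$

The first inequality in (5) follows from $\rho_pm\le m$ and $\rho_pa_{C-p,T}=a_{C,T}$.

For the second, $u_p(r_\pi)\ge m$ gives

$$u_p(x_\pi)\ge m+\sum_{R\in\mathcal A(C)}a_{C,R}\,g(R).$$

For $R\in\mathcal A(C)$, let $\mathcal B_R=\{T\in\mathcal A(C-p):T\subseteq R\}$. These families cover $\mathcal A(C-p)$, because every active subset of $C$ lies in a maximal one. Since $g\ge0$, it suffices to show that

$$a_{C,R}\,g(R)\ge\sum_{T\in\mathcal B_R}a_{C,T}\,g(T)\qquad\text{for every }R\in\mathcal A(C). \tag{6}$$

If $p\notin R$, then $R\in\mathcal A(C-p)$. So $\mathcal B_R=\{R\}$, and (6) is an equality.

Suppose that $p\in R$. Each $T\in\mathcal B_R$ lies in $R-p$ and is maximal among the active subsets of $C-p$. Hence $\mathcal B_R\subseteq\mathcal A(R-p)$. With all sums taken over $T\in\mathcal A(R-p)$, conditions (3) and (4) for $R$ give

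$$w_R\,u_p(z^R)\;\ge\;\sum_Ta_{R,T}\,u_p(z^T)+\Big(1-\sum_Ta_{R,T}\Big)m_{p,R}\;\ge\;m+\sum_Ta_{R,T}\,g(T).$$

The last step uses (1) and $m_{p,R}\ge m$. Since $w_Rm\le m$, we obtain

$$w_R\,g(R)\ge\sum_{T\in\mathcal B_R}a_{R,T}\,g(T).$$

Multiplying by $\prod_{q\in C\setminus R}\rho_q$ proves (6), and hence (5).

*Efficiency.* Let $C=C_\pi\ne\varnothing$. There are three cases.

- If $w_C=0$, the requirement holds because $u_p(x_\pi)\ge0$ for all $p\in C$.
- If $w_C>0$ and $C$ is inactive, every $y\in\mathcal Y_C$ violates (4) for some $p$. By (5), $w_Cu_p(y)<u_p(x_\pi)$ for that $p$.
- If $C$ is active, then $x_\pi=w_Cz^C+(1-w_C)r_\pi$. Thus $u_p(x_\pi)\ge w_Cu_p(z^C)$ for all $p\in C$. A distribution witnessing the failure of $w_C$-efficiency would Pareto dominate $z^C$, which is impossible.

Therefore $\mathbf x$ is a $(\rho,w)$-SCE. ∎

**Proof of Theorem 1, necessity.** Suppose that $\sum_{T\in\mathcal A}a_{C,T}>1$ for an antichain $\mathcal A$ of nonempty subsets of $C$. Write $[i]=\{1,\dots,i\}$, and label the leaders so that $C=[k]$.

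*Construction.* Let $M>1$. For each $T\in\mathcal A$, create a project with team $T$ and payoffs

$$b^T_p=\begin{cases}1&p\in T,\\ M^{\,1+|T\cap[p-1]|}&p\in C\setminus T,\\ 0&p\in L\setminus C.\end{cases}$$

Assume that this project game has a $(\rho,w)$-SCE $\mathbf x$.

For $0\le i\le k$ and $B\subseteq[i]$, let $\pi(i,B)$ be the following history: the leaders in $L\setminus C$ leave in a fixed order, and then those in $[i]\setminus B$ leave in increasing order. Let $\theta(i,B)$ be the probability that $x_{\pi(i,B)}$ selects a project $T\in\mathcal A$ with $T\cap[i]=B$.

*Efficiency.* Let $T\in\mathcal A$. After $\pi(k,T)$, the remaining coalition is $T$. Since $\mathcal A$ is an antichain, Lemma 1 leaves only project $T$ and the null project. Each member gets $\theta(k,T)$, whereas project $T$ would give each of them $1$. Hence

$$\theta(k,T)\ge w_T. \tag{7}$$

*Stability.* Let $1\le i\le k$, $B\subseteq[i-1]$, and $\pi=\pi(i-1,B)$. Then $\pi(i,B+i)=\pi$ and $\pi(i,B)=\pi i$. Let $\phi$ be the probability that $x_\pi$ selects a project $T\in\mathcal A$ with $T\cap[i]=B$. Thus

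$$\theta(i-1,B)=\theta(i,B+i)+\phi .$$

Every project available at $\pi$ has $T\cap[i-1]\subseteq B$. Those counted by $\phi$ give leader $i$ exactly $M^{1+|B|}$. Every other one is null, contains $i$, or has $T\cap[i-1]\subsetneq B$, so it gives her at most $M^{|B|}$. Consequently,

$$M^{1+|B|}\Big(\phi+\frac1M\Big)\ge u_i(x_\pi)\ge\rho_i\,u_i(x_{\pi i})\ge\rho_i\,M^{1+|B|}\,\theta(i,B).$$

It follows that

$$\theta(i-1,B)\ge\theta(i,B+i)+\rho_i\,\theta(i,B)-\frac1M. \tag{8}$$

*Conclusion.* Define $\Phi_i=\sum_{B\subseteq[i]}\theta(i,B)\prod_{p\in[i]\setminus B}\rho_p$. Multiply (8) by $\prod_{p\in[i-1]\setminus B}\rho_p$ and sum over $B\subseteq[i-1]$. This gives $\Phi_{i-1}\ge\Phi_i-2^{i-1}/M$. By (7),

$$1\ge\Phi_0\ge\Phi_k-\frac{2^k}{M}\ge\sum_{T\in\mathcal A}a_{C,T}-\frac{2^k}{M}.$$

For large $M$, this is a contradiction. ∎

**Proof of Corollary 1.1.** For $\rho=\mathbf 1$, condition (1) says that every antichain has total share at most one. The shares $w_C=1/\binom{\ell}{|C|}$ satisfy it by the LYM inequality. Since $w_L=1$, the resulting device is an SCE-PA by Proposition 1.

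The $\binom{\ell}{d}$ coalitions of size $\ell-d$ form an antichain, which proves the second claim. For the third, the indicator of a family satisfies (1) exactly when the family has no two incomparable members. ∎

**Proof of Corollary 1.2.** Apply (1) to all $k$-subsets of a $j$-set, for $k\le j\le\ell$. This shows that a share common to the coalitions of size $k$ is at most $\omega_k$. Conversely, $w_T=\omega_{|T|}$ gives $a_{C,T}\le1/\binom{|C|}{|T|}$, so (1) follows from the LYM inequality.

For fixed $d=j-k$, the quantity $\binom jk\rho^{j-k}=\binom jd\rho^d$ is largest at $j=\ell$. This gives the formula for $\min_k\omega_k$. Allowing $d=\ell$ does not change the maximum, since $\rho^\ell\le1$. The maximum is therefore the largest of the $\ell+1$ terms of the expansion of $(1+\rho)^\ell$, which gives the two bounds.

Now let $w=\mathbf 1$ and $\ell\ge2$. Applying (1) to $C=L$ and $\{L-p:p\in L\}$ gives $\sum_p\rho_p\le1$.

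Conversely, assume this inequality. Draw a sequence of independent symbols, each equal to $p$ with probability $\rho_p$ and blank with the remaining probability. With probability $\prod_{p\in C\setminus T}\rho_p$, the sequence begins with the elements of $C\setminus T$ in increasing order. These events are disjoint as $T$ ranges over an antichain of subsets of $C$. Hence (1) holds. ∎

**Proof of Proposition 2.** Let $M>2$. Each player either contributes or abstains. Call a profile a *success* if exactly $k$ players contribute. The payoffs are:

| | $k$ contributors | $k-1$ contributors | otherwise |
|---|---|---|---|
| contributor | $1$ | $-M$ | $-M$ |
| abstainer | $M$ | $2$ | $0$ |

Abstaining is strictly dominant and yields a nonnegative payoff. So the game is normalized, and $\mathcal Y_C$ consists of the distributions in which only members of $C$ contribute.

Suppose that a perfectly stable $\mathbf x$ is $\omega$-efficient whenever $k$ leaders remain. Let $\theta_j$ be the least probability of success under $x_\pi$ over histories with $|C_\pi|=j$.

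First, let $|C_\pi|=k$. Let $\theta$ be the probability of success, and let $\phi$ be the probability that between $1$ and $k-1$ players contribute. In the latter event, the members' total payoff is at most $2-M$. By stability, their expected total is nonnegative, so $\phi\le k/(M-2)$. Each member gets at most $\theta+2\phi$, whereas certain success gives each of them $1$. Hence

$$\theta_k\ge\omega-\frac{2k}{M-2}.$$

Next, take a history attaining $\theta_j$, where $j>k$. The members' total payoff is at most $M(j-k)\theta_j+2j$. Each gets at least $M\theta_{j-1}$ by leaving. Summing the stability constraints and dividing by $jM\binom{j-1}{k}$ gives

$$\frac{\theta_j}{\binom jk}\ge\frac{\theta_{j-1}}{\binom{j-1}{k}}-\frac2M .$$

Since $\theta_\ell\le1$, we get $\omega\le1/\binom{\ell}{k}+2\ell/(M-2)$. This fails for large $M$. ∎

## C Omitted Proofs for Section 5

Random orderings are the idea of Lubell's [1966] proof of the LYM inequality. Averaging over immediate subcoalitions is familiar from recursive descriptions of the Shapley value; see Hart and Mas-Colell [1996].

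**Proof of Theorem 2.** *Orderings.* At most one member of an antichain is an initial segment of a given ordering. So a random ordering as in the statement implies (1).

Conversely, assume (1) and fix a positive integer $n$. Replace each nonempty $C$ by $\lfloor nw_C\rfloor$ incomparable copies, ordering copies of different sets by inclusion. Every antichain in this partial order has at most $n$ elements. By Dilworth's theorem, $n$ chains cover it.

Extend each chain to the initial segments of an ordering, and pick one of these $n$ orderings uniformly. Different copies of $C$ lie in different chains. So $C$ is an initial segment with probability at least $\lfloor nw_C\rfloor/n$. A subsequential limit as $n\to\infty$ gives the required distribution.

*Construction.* Let $\nu(T)$ be the probability that $T$ is an initial segment. Let $Q(T,q)$ be the conditional probability that $q\in T$ is the last element of that segment. If $\nu(T)=0$, choose any distribution on $T$.

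Consider the random walk that starts at $L$, moves from $T$ to $T-q$ with probability $Q(T,q)$, and stops at $\varnothing$. For $T\ne L$,

$$\nu(T)=\sum_{q\in L\setminus T}\nu(T+q)\,Q(T+q,q).$$

By downward induction, the walk visits each $T$ with probability $\nu(T)$.

Let $z^\varnothing$ be a CE. For nonempty $T$, let $z^T$ maximize $\sum_{p\in T}u_p$ over $\mathcal Y_T$ subject to

$$u_p(z^T)\ge\sum_{q\in T}Q(T,q)\,u_p(z^{T-q})\qquad\text{for all }p\in T. \tag{9}$$

The mixture $\sum_qQ(T,q)z^{T-q}$ is feasible. Thus $z^T$ exists, costs one oracle query, and is Pareto optimal for $T$. In total there are $2^\ell$ queries.

Let $\tau_C$ be the first set of the walk contained in $C$, and define

$$x_\pi=\mathbb E\big[z^{\tau_{C_\pi}}\big]\in\mathcal Y_{C_\pi}.$$

*Stability.* Fix $p\in L$. Start the walk at $T$, and let $T'$ be its first set not containing $p$. Put $h_p(T)=\mathbb E[u_p(z^{T'})]$. We claim that

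$$0\le h_p(T)\le u_p(z^T). \tag{10}$$

The left inequality follows from normalization. The right one is an equality if $p\notin T$. If $p\in T$, then $h_p(T)=\sum_qQ(T,q)h_p(T-q)$, and the claim follows from induction on $|T|$ and (9).

Let $p\in C=C_\pi$. The set $\tau_{C-p}$ is the first one not containing $p$ from $\tau_C$ onward. By the Markov property,

$$u_p(x_{\pi p})=\mathbb E[h_p(\tau_C)]\le\mathbb E[u_p(z^{\tau_C})]=u_p(x_\pi).$$

*Efficiency.* We have $\tau_C=C$ with probability $\nu(C)\ge w_C$. By (10), $u_p(x_\pi)\ge w_Cu_p(z^C)\ge0$ for all $p\in C$. Since $z^C$ is Pareto optimal, $x_\pi$ is $w_C$-efficient. ∎

**Proof of Corollary 2.1.** Use the preceding construction with $Q(T,q)=1/|T|$, but set $z^T=z^\varnothing$ whenever $|T|<\ell-D$. For these sets, (9) holds with equality, so the stability proof is unchanged. The efficiency proof applies whenever $|C|\ge\ell-D$, with $\nu(C)=1/\binom{\ell}{|C|}$. In particular, $x_\varnothing=z^L$ is Pareto optimal, so the device is an SCE-PA.

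We make one query for $z^\varnothing$ and one for each set of size at least $\ell-D$. For $T\subseteq C\ne L$, we have $\tau_C=T$ exactly when the walk reaches $T$ by removing a leader outside $C$. Hence

$$\Pr[\tau_C=T]=\frac{1}{\binom{\ell}{|T|}}\cdot\frac{\ell-|C|}{\ell-|T|}.$$

This gives the weights in $x_\pi$ of the sets of size at least $\ell-D$. The remaining weight goes to $z^\varnothing$. The queries are nested to depth at most $D+2$, so for fixed $D$ all inputs and outputs have polynomial size. ∎

## D Omitted Proofs for Section 6

**Proof of Theorem 3.** We construct the device and a pure SPE by induction on $|C_\pi|$. The strategies depend only on $\pi$ and the current order. We also maintain that $u_p(o_\pi)\ge0$ for every $p\in L$. For $p\notin C_\pi$, this follows from normalization. If $C_\pi=\varnothing$, let $x_\pi=o_\pi$ be a CE.

Now let $C=C_\pi\ne\varnothing$, and put $t_p=u_p(o_{\pi p})\ge0$ for $p\in C$.

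*Case 1: some $y\in\mathcal Y_C$ has $u_p(y)\ge t_p$ for all $p\in C$.* Let $x_\pi$ maximize $\sum_{p\in C}u_p$ among these distributions. In every order, we let all leaders stay, and nobody gains by deviating. Then $o_\pi=x_\pi$ is Pareto optimal with nonnegative payoffs. So it is also $1/|C|$-efficient.

*Case 2: there is no such $y$.* Let $x_\pi$ be any Pareto optimal distribution, and solve the round by backward induction for each order. Fix $p\in C$ and an order. If some $q$ leaves, then $p$ gets $u_p(o_{\pi q})\ge0$. If all stay, then $p$ gets at least $t_p\ge0$, since she chose to stay. Moreover, she gets at least $t_p$ in every order in which she speaks first. Therefore

$$u_p(o_\pi)\ge t_p/|C|\ge0 .$$

Every $y\in\mathcal Y_C$ has $u_p(y)<t_p$ for some $p\in C$. For that leader, $u_p(y)/|C|<u_p(o_\pi)$. Thus $o_\pi$ is $1/|C|$-efficient. ∎

**Proof of Proposition 3.** *Case 1.* Choose $\gamma$ with $1/\omega<\gamma<\ell$. Then choose $M>1$ with $\gamma(M+\ell-1)<\ell M$. For $q\in L$, let $e^q$ be the vector giving $M$ to $q$ and $1$ to every other leader. Create two projects for each $q$: one with team $L-q$ and payoffs $e^q$, and one with team $L$ and payoffs $\gamma e^q$.

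After $q$ alone has left, perfect efficiency forces the project of team $L-q$. A second defection would give everyone zero. So in every SPE all the others stay, and the payoffs are $e^q$.

The leaders' total payoff under $x_\varnothing$ is less than $\ell M$. Hence $u_p(x_\varnothing)<M$ for some $p$. Whenever she is asked in the first round, leaving gives her $M$, while staying gives a mixture of $u_p(x_\varnothing)$ and $1$. So she leaves, unless someone has left before her.

Under every speaking rule, the payoff vector $v$ of $o_\varnothing$ is therefore a convex combination of the $e^q$. The vector $\gamma v$ is feasible for $L$, and $\omega\gamma v>v$ in every coordinate.

*Case 2.* Choose $M>1+2/\omega$. Create projects with teams $\{1\}$, $\{2\}$, and $\{1,2\}$, and respective payoffs $(1,M)$, $(2,2)$, and $(M-1,M-1)$.

As in Case 1, the payoffs are $(2,2)$ if leader 1 leaves first, and $(1,M)$ if leader 2 does. If leader 1 stays in the first round, leader 2 can secure $M$. The only lottery giving her $M$ is the first project with certainty, which gives leader 1 only $1$. Thus leader 1 leaves in every SPE, and the payoffs are $(2,2)$. Since $\omega(M-1)>2$, this outcome is not $\omega$-efficient. ∎
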